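# A Short Proof That Statistical Indistinguishability Is Equivalent to Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a learner that hides each single example be turned into one that hides its entire sample, and conversely? Kalavasis, Karbasi, Moran and Velegkas proved that total variation (TV) indistinguishability is equivalent to replicability and to approximate differential privacy. We give a short, self-contained proof. Both directions of the equivalence with privacy come from one voting mechanism, which only needs two independent posteriors to share some mass on accurate hypotheses. They use no Ramsey theory, Littlestone dimension, max-information or correlated sampling. They hold on arbitrary domains, under weaker hypotheses than the original ones, and with polynomial overhead in the sample size.

## 1 Introduction

Two groups that run one learning rule on independent data would like to reach the same conclusion. A person who contributes one example would like that conclusion to reveal little about it. The main result of [KKMV23] is that, in PAC learning, these demands can be met for the same hypothesis classes. The known proofs chain together several substantial theorems. Our aim is a proof that can be checked from the definitions.

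Fix a domain $\mathcal X$ and a class $\mathcal H\subseteq\Omega:=\{0,1\}^{\mathcal X}$. An $n$-sample *learning rule* $A$ assigns to each $S\in(\mathcal X\times\{0,1\})^n$ a distribution $A(S)$ on $\Omega$, its *posterior*. Write $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$, and call $\mathcal D$ *realizable* if some $h\in\mathcal H$ has error zero. The rule is *$(\alpha,\beta)$-accurate* if, for every realizable $\mathcal D$,
$$\Pr_{S\sim\mathcal D^n,\;h\sim A(S)}[\mathrm{err}_{\mathcal D}(h)>\alpha]\le\beta .$$

**Indistinguishability.** The first notion of stability compares the posteriors on two independent samples.

**Definition 1** (TV Indistinguishability [KKMV23]). $A$ is *$\rho$-TV indistinguishable* if $\mathbf E_{S,S'\sim\mathcal D^n}[d_{\rm TV}(A(S),A(S'))]\le\rho$ for every $\mathcal D$.

**Replicability.** The second concerns an implementation $A(S,r)$ with a random seed $r$.

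**Definition 2** (Replicability [ILPS22]). $A$ is *$\rho$-replicable* if $\Pr_{S,S'\sim\mathcal D^n,\,r}[A(S,r)\ne A(S',r)]\le\rho$ for every $\mathcal D$.

**Differential Privacy.** The third compares *neighboring* samples, which differ in at most one example.

**Definition 3** (Differential Privacy [DKM+06]). $A$ is *$(\varepsilon,\delta)$-DP* if $A(S)(E)\le e^\varepsilon A(S')(E)+\delta$ for all neighbors $S,S'$ and all events $E$.

### 1.1 Overlapping Learning Rules

Our proof passes through one intermediate notion. For distributions $P,Q$ with densities $p,q$, let $P\wedge Q$ be the measure with density $\min(p,q)$.

**Definition 4** (Overlap). Let $c\in(0,1]$. A rule $A$ is *$(\alpha,c)$-overlapping* if, for every realizable $\mathcal D$,
$$\mathbf E_{S,S'\sim\mathcal D^n}\big[(A(S)\wedge A(S'))(G)\big]\ge c,\qquad\text{where } G=\{h:\mathrm{err}_{\mathcal D}(h)\le\alpha\}.$$

**Claim 1** (TV Indistinguishability $\Rightarrow$ Overlap). *If $\beta+\rho<1$, every $(\alpha,\beta)$-accurate $\rho$-TV indistinguishable rule is $(\alpha,1-\beta-\rho)$-overlapping.*

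*Proof.* Take expectations in $(P\wedge Q)(G)\ge P(G)-d_{\rm TV}(P,Q)$. ∎

### 1.2 Summary of Contributions

The main equivalence of [KKMV23] consists of their Theorems 1–4. We prove all four and keep their numbering.

- Section 2 treats replicability. The argument there is the coupling of Angel and Spinka [AS19], which we prove in a paragraph instead of citing. We claim no novelty for it, and the equivalence with privacy no longer depends on it.
- Section 3 treats privacy, where the length of the known proofs lies. One explicit distribution turns overlap into privacy (Lemma 1). Parseval's identity turns strong privacy into TV indistinguishability (Lemma 3).
- Section 4 deduces amplification and boosting on arbitrary domains whenever $\beta+\rho<1$.

Beyond elementary measure theory, we use only McDiarmid's inequality, Parseval's identity and, for Theorem 2, the existence of Poisson processes.

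### 1.3 Related Work

**From Privacy to Indistinguishability.** The proof in [KKMV23] combines private boosting, the Ramsey-theoretic lower bound of [ALMM19], the globally stable learner of [BLM20], and replicable algorithms for heavy hitters and statistical queries.

The closest route to ours is that of Bun et al. [BGH+23]. They subsample, apply the max-information theorem of [RRST16], and convert bounded max-information into perfect generalization. For finite output spaces, they also reduce $\delta$ by passing to a replicable algorithm and back. We keep their subsampling step and the idea of a round trip. Lemma 3 replaces both the max-information theorem and the conversion, and our round trip needs only overlap.

The inequality behind Lemma 3 is Enflo's [Enf69], a relative of the Efron–Stein inequality. Jayram [Jay09] applied such inequalities to the Hellinger distance in communication complexity. Analogous mutual information bounds for private algorithms appear in [MMP+10, FLT26], but for $\delta>0$ they depend on the entropy or range of the data or of the output.

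**From Indistinguishability to Privacy.** The proofs in [GKM21, BGH+23, KKMV23] couple many executions and privately select among the frequent outputs. In [KKMV23] this takes a Poisson coupling, stable histograms, a private agnostic learner and composition. Afzali et al. [AAB+26] remove the need for a common reference measure in the coupling, on standard Borel spaces, by Kolmogorov extension. We replace the whole pipeline by a single draw from a weighted measure. It combines sample-and-aggregate [NRS07] with an exponential mechanism [MT07] that ignores outcomes of score zero, as in [BNS13].

The closest work to this step is by Dharangutte and Sanyal [DS27]. They characterize private sample complexity on finite domains through the mass that posteriors share on accurate hypotheses, and they obtain privacy from a truncated exponential mechanism. Their common mass is taken over all ways of deleting a fixed fraction of a dataset. Overlap is a two-sample, average-case relative of it, which is why it follows at once from Definition 1.

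**Boosting.** Lemma 2 is boosting by filtering [Fre95], analyzed with the quadratic potential of regret matching [HM00, CL03].

## 2 TV Indistinguishability and Replicability

**Theorem 1** (Replicability $\Rightarrow$ TV Indistinguishability). *Every $\rho$-replicable algorithm is $\rho$-TV indistinguishable.*

*Proof.* A shared seed is a coupling, so $d_{\rm TV}(A(S),A(S'))\le\Pr_r[A(S,r)\ne A(S',r)]$. Average over $S,S'$. ∎

**Theorem 2** (TV Indistinguishability $\Rightarrow$ Replicability). *Let $A$ be $\rho$-TV indistinguishable, with every posterior absolutely continuous with respect to one probability measure $\mu$. Then there is a $\frac{2\rho}{1+\rho}$-replicable algorithm $A'$ such that $A'(S,r)$ has law $A(S)$ for every $S$.*

The proof is in Appendix C.1. In [KKMV23], absolute continuity is required for almost every sample under every $\mathcal D$. This is the same condition, since each $S$ has positive probability under its own empirical distribution. For countable $\mathcal X$ the condition always holds: list the samples as $S_1,S_2,\dots$ and take $\mu\propto\sum_i2^{-i}A(S_i)$.

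## 3 TV Indistinguishability and Differential Privacy

In this section and the next, $\mathcal X$ is arbitrary.

**Theorem 3** (DP $\Rightarrow$ TV Indistinguishability). *Let $\gamma\in(0,1/2)$. Suppose that $\mathcal H$ has an $n$-sample $(\frac12-\gamma,\frac12-\gamma)$-accurate $(1,\frac1{2n})$-DP learner. Then, for all $\alpha,\beta,\rho\in(0,1)$, it has an $(\alpha,\beta)$-accurate $\rho$-TV indistinguishable learner with sample size $\mathrm{poly}(n,1/\gamma,1/\alpha,1/\rho,\log(1/\beta))$.*

**Proof Sketch of Theorem 3.** An $m$-sample $(\varepsilon,\delta)$-DP rule is $\sqrt{m(\varepsilon^2+2\delta)}$-TV indistinguishable. The underlying Hellinger estimate also shows that the given learner, once subsampled, is overlapping. Voting and boosting then produce an accurate $(\varepsilon,\varepsilon^2)$-DP learner with $m=\widetilde O(1/\varepsilon)$, and we take $\varepsilon$ small. The full proof is in Appendix D.2.

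**Theorem 4** (TV Indistinguishability $\Rightarrow$ DP). *Suppose that $\mathcal H$ has an $n$-sample $(\alpha,\beta)$-accurate $\rho$-TV indistinguishable learner with $c:=1-\beta-\rho>0$. Then, for all $\alpha',\beta',\varepsilon,\delta\in(0,1)$, it has an $(\alpha+\alpha',\beta')$-accurate $(\varepsilon,\delta)$-DP learner with sample size*
$$O\left(\frac{n}{c^2\varepsilon}\log\frac{2}{c\beta'\delta}+\max\Big\{\frac1{\varepsilon\alpha'},\frac1{\alpha'^2}\Big\}\log\frac2{c\beta'}\right).\tag{1}$$

**Proof Sketch of Theorem 4.** Each block of the data votes for the region under the density of its posterior. We draw a point with a weight that increases exponentially in its votes, up to a cap, and decreases exponentially in its excess validation error. Overlap guarantees that accurate hypotheses receive substantial weight. The full proof is in Appendices B.1 and D.3.

**Remark 1** (Comparison of the Parameters). Theorem 4 of [KKMV23] assumes that $\mathcal X$ is countable and that $\beta<\frac{1-\rho}{1+\rho}$, which implies $c>0$. The bound (1) is within the sample bound of their Proposition 4.

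Their Theorem 3 assumes $(0.1,1/(n^2\log n))$-DP. With binary logarithms this implies our hypothesis for every $n\ge2$. With natural logarithms it does so for every $n\ge3$, and the statement is false for $n=2$ (Appendix D.4).

Countable classes of Littlestone dimension $d$ have private learners with $\mathrm{poly}(d,\log(1/\delta))$ samples at constant $\varepsilon,\alpha,\beta$ [GGKM21]. Given this input, on which their Proposition 3 also rests, Theorem 3 recovers that proposition's bound $\mathrm{poly}(d,1/\alpha,1/\rho,\log(1/\beta))$.

**Remark 2** (Replicability and Privacy). Theorems 1–4 show that replicable learnability implies private learnability on every domain, and that the converse holds on countable domains. As an intermediate result, [KKMV23, Theorem 5] obtains the converse on uncountable domains too. That statement is not part of the equivalence with TV indistinguishability, and we recover it only under the measurability proviso of Appendix C.2.

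## 4 Amplifying and Boosting TV Indistinguishable Algorithms

The proof of Theorem 3 uses the given learner only through its overlap. It establishes the following statement (Appendix D.2).

**Proposition 1** (Overlap $\Rightarrow$ TV Indistinguishability). *Let $\gamma\in(0,1/2)$, and suppose that $\mathcal H$ has an $n$-sample $(\frac12-\gamma,c)$-overlapping rule. Then, for all $\alpha,\beta,\rho\in(0,1)$, it has an $(\alpha,\beta)$-accurate $\rho$-TV indistinguishable learner with sample size $\mathrm{poly}(n,1/c,1/\gamma,1/\alpha,1/\rho,\log(1/\beta))$.*

Combining this with Claim 1 gives the next result.

**Corollary 1** (Amplification and Boosting). *If $\mathcal H$ has an $(\alpha_0,\beta_0)$-accurate $\rho_0$-TV indistinguishable learner with $\alpha_0<1/2$ and $\beta_0+\rho_0<1$, then it has one for every triple of parameters in $(0,1)$.*

This covers general domains and the range $\frac{1-\rho_0}{1+\rho_0}\le\beta_0<1-\rho_0$, both of which were left open in [KKMV23, Section 4].

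## 5 Conclusion

Weak privacy and weak indistinguishability each force independent posteriors to overlap on accurate hypotheses, and overlap yields the strong forms of both. Our argument leaves two questions.

1. What is the best polynomial overhead in Theorem 3? We have not optimized it.
2. On uncountable domains, can a jointly measurable replicable learner be obtained from a private one without using the Littlestone dimension?

## A Preliminaries

We write $a_+=\max(a,0)$ and $\mathbb R_+=(0,\infty)$. As in [KKMV23], learning rules are information-theoretic objects, and the sets and maps formed from them are taken to be measurable. For countable $\mathcal X$ this is automatic.

**Regions Under Densities.** Finitely many distributions on $\Omega$ always have densities with respect to a common finite measure $\mu$, such as their sum. Put $\lambda=\mu\times\mathrm{Leb}$ on $\Omega\times\mathbb R_+$. If $P$ has density $p$, let $U_P=\{(h,y):y<p(h)\}$. Integrating over $y$ gives
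$$\lambda\big(U_P\cap U_Q\cap(E\times\mathbb R_+)\big)=(P\wedge Q)(E).\tag{2}$$
In particular, $\lambda(U_P)=1$ and $\lambda(U_P\cap U_Q)=1-d_{\rm TV}(P,Q)$. The first coordinate of a $\lambda$-uniform point of $U_P$ has law $P$.

**Hellinger Distance.** Let $d_{\rm H}(P,Q)=\|\sqrt p-\sqrt q\|_{L^2(\mu)}$, which does not depend on $\mu$. By Cauchy–Schwarz,
$$d_{\rm TV}(P,Q)=\tfrac12\int|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)\,d\mu\le d_{\rm H}(P,Q).$$

**McDiarmid's Inequality** [McD89]. Let $Y$ be a function of $k$ independent inputs that changes by at most $b$ when one input changes. Then, for $a>0$, each of $\Pr[Y\le\mathbf EY-a]$ and $\Pr[Y\ge\mathbf EY+a]$ is at most $e^{-2a^2/(kb^2)}$.

## B Two Private Subroutines

### B.1 Private Voting

**Lemma 1** (Overlap $\Rightarrow$ DP). *Let $A$ be an $n$-sample $(\alpha,c)$-overlapping rule, and let $\alpha',\beta',\varepsilon,\delta\in(0,1)$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP and $(\alpha+\alpha',\beta')$-accurate, and its sample size is bounded by (1).*

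> **Algorithm 1: Private Voting**
>
> *Parameters:* $s=\frac{\beta'c^3}{50}$, $\ \tau=\frac{s\delta}3$, $\ t=\frac2\varepsilon\ln(1+\frac1\tau)$, $\ k=\lceil\frac{8t}{c^2}\rceil$, $\ m=\lceil6\max\{\frac1{\varepsilon\alpha'},\frac1{\alpha'^2}\}\ln\frac2s\rceil$.
>
> 1. Split the data into blocks $S_1,\dots,S_k$ of size $n$ and a validation sample $V$ of size $m$.
> 2. Let $N=\sum_i\mathbf 1_{U_{A(S_i)}}$ count the votes at each point of $\Omega\times\mathbb R_+$. Define
> $$\varphi(v)=\min\{1,\tau(e^{\varepsilon v/2}-1)\},\qquad \nu(E)=\int_{E\times\mathbb R_+}\varphi(N)\,d\lambda .$$
> 3. With $e_V(h)$ the number of mistakes of $h$ on $V$, let
> $$\psi(h)=\exp\Big(-\tfrac\varepsilon2\big(e_V(h)-(\alpha+\tfrac{\alpha'}3)m\big)_+\Big).$$
> 4. With $h_0$ the all-zero hypothesis, let $M(E)=\int_E\psi\,d\nu+s\,\mathbf 1\{h_0\in E\}$. Output $h\sim M/M(\Omega)$.

*Proof.* The sample size $kn+m$ is bounded by (1). The function $\varphi$ is nondecreasing and is convex on $[0,t]$, with $\varphi(0)=0$ and $\varphi(v)=1$ for $v\ge t$. For $v\ge 0$, convexity and direct substitution give, respectively,
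$$\varphi(v)\le v/t,\qquad\varphi(v+1)\le e^{\varepsilon/2}\varphi(v)+\tau.\tag{3}$$
Since $\int N\,d\lambda=k$ and $t\ge1$, the first inequality yields $\nu(\Omega)\le k/t\le9/c^2$.

The measure $\nu$ does not depend on the choice of $\mu$. Indeed, multiplying all the densities at $h$ by a common factor multiplies $\int\varphi(N(h,y))\,dy$ by that factor.

**Privacy Guarantee.** Take neighboring inputs, mark the second with primes, and use one $\mu$ for both. We first show that, for every $E$,
$$M(E)\le e^{\varepsilon/2}M'(E)+\tau.\tag{4}$$
If the inputs differ in $V$, this follows from $\psi\le e^{\varepsilon/2}\psi'$. If they differ in $S_i$, then $N\le N'+\mathbf 1_U$ with $U=U_{A(S_i)}$. By (3), $\varphi(N)\le e^{\varepsilon/2}\varphi(N')+\tau\mathbf 1_U$, and (4) follows from $\psi\le1$ and $\lambda(U)=1$.

We have $M(\Omega)\ge s$, so (4) with the inputs exchanged gives $M'(\Omega)/M(\Omega)\le e^{\varepsilon/2}+\tau/s$. Therefore
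$$\frac{M(E)}{M(\Omega)}\le e^{\varepsilon/2}\Big(e^{\varepsilon/2}+\frac\tau s\Big)\frac{M'(E)}{M'(\Omega)}+\frac\tau s\le e^\varepsilon\frac{M'(E)}{M'(\Omega)}+\delta .$$

**Performance Guarantee.** Fix a realizable $\mathcal D$. Let $G=\{\mathrm{err}_{\mathcal D}\le\alpha\}$ and $F=\{\mathrm{err}_{\mathcal D}>\alpha+\alpha'\}$. By (2),
$$Y:=\int_{G\times\mathbb R_+}\frac{N^2}{k^2}\,d\lambda=\frac1{k^2}\sum_{i,j}(A(S_i)\wedge A(S_j))(G).$$
Every summand has mean at least $c$, the diagonal ones being only larger. Changing one block changes $Y$ by at most $2/k$. By McDiarmid's inequality, $Y\ge c/2$ except with probability $e^{-c^2k/8}\le e^{-t}\le s$.

Fix blocks with $Y\ge c/2$. Considering the cases $N\ge t$ and $N<t$ shows that $N^2/k^2\le\varphi(N)+tN/k^2$. Hence
$$\nu(G)\ge Y-t/k\ge c/4 .$$

For fixed $h$, the count $e_V(h)$ deviates from its mean by $\alpha'm/3$ or more in a given direction with probability at most $e^{-2m\alpha'^2/9}\le s/2$. Thus $\mathbf E_V[1-\psi(h)]\le s$ for $h\in G$, and $\mathbf E_V[\psi(h)]\le s/2+e^{-\varepsilon\alpha'm/6}\le s$ for $h\in F$. Put $a=\int_G(1-\psi)\,d\nu$. Since $\nu$ does not depend on $V$,
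$$\mathbf E_V[M(F)+a]\le s+s\,\nu(\Omega)\le10s/c^2 .$$
Adding $a$ to the numerator and denominator of a fraction at most one cannot decrease it, so
$$\frac{M(F)}{M(\Omega)}\le\frac{M(F)+a}{M(\Omega)+a}\le\frac{M(F)+a}{\nu(G)} .$$
The output therefore lies in $F$ with probability at most $s+40s/c^3<\beta'$. ∎

### B.2 Private Boosting

**Lemma 2** (Boosting Preserves Privacy). *Let $\gamma\in(0,1/2)$, $\alpha,\beta\in(0,1)$ and $T=\lceil3/(\gamma^2\alpha)\rceil$. Let $A$ be an $n$-sample $(\frac12-\gamma,\frac\beta{2T})$-accurate $(\varepsilon,\delta)$-DP rule. Then Algorithm 2 is $(\alpha,\beta)$-accurate and $(\varepsilon,\delta)$-DP. It uses $Tn\ell$ examples, where $\ell=\lceil T\ln(2Tn/\beta)\rceil$.*

> **Algorithm 2: Private Boosting**
>
> Start with $u_0\equiv0$ on $\mathcal X\times\{0,1\}$. For $j=1,\dots,T$:
>
> 1. Take $n$ fresh groups of $\ell$ examples. Mark each example $z$ independently with probability $u_{j-1}(z)_+/T$.
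> 2. From each group keep the first marked example, or the first example if none is marked. Run $A$ on the kept examples to obtain $h_j$.
> 3. Set $\Delta_j(x,y)=\mathbf 1\{h_j(x)\ne y\}-(\frac12-\gamma)$ and $u_j=u_{j-1}+\Delta_j$.
>
> Output the majority vote of $h_1,\dots,h_T$, breaking ties toward $0$.

*Proof.* Since $|\Delta_j|\le1$, the marking probabilities are at most one.

**Privacy Guarantee.** An example belongs to one group of one round $j$, and does not affect $h_1,\dots,h_{j-1}$. Given these hypotheses and the marking coins, changing it changes at most one input of $A$. Hence $(h_1,\dots,h_j)$ is $(\varepsilon,\delta)$-DP with respect to this example. The output is a randomized function of this tuple and the other examples.

**Performance Guarantee.** Fix a realizable $\mathcal D$, condition on the rounds before $j$, and put $w=(u_{j-1})_+$. We claim that $\mathbf E_{\mathcal D}[w\Delta_j]\le1$ except with probability $\beta/T$.

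This always holds if $\mathbf E_{\mathcal D}w\le1$. Otherwise, every group contains a mark except with probability $ne^{-\ell/T}\le\beta/(2T)$. Given that event, the kept examples are i.i.d. from the realizable distribution proportional to $w\,d\mathcal D$. The accuracy of $A$ then gives $\mathbf E_{\mathcal D}[w\Delta_j]\le0$ except with probability $\beta/(2T)$.

With probability at least $1-\beta$, the claimed inequality holds in all rounds. Since $(u_j)_+^2\le(w+\Delta_j)^2\le w^2+2w\Delta_j+1$, we then have $\mathbf E_{\mathcal D}[(u_T)_+^2]\le3T$. Wherever the majority errs, $u_T\ge\gamma T$. Its error is thus at most $3T/(\gamma T)^2\le\alpha$. ∎

## C TV Indistinguishability and Replicability

### C.1 The Proof of Theorem 2

Every $\sigma$-finite measure $\kappa$ has a Poisson process [LP17, Chapter 3]. This is a random countable collection of points with the following property. If $0<\kappa(C)<\infty$, the number of points in $C$ is Poisson with mean $\kappa(C)$, and given their number they are i.i.d. and $\kappa$-uniform in $C$.

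*Proof of Theorem 2, after [AS19].* Let the seed $r$ be a Poisson process for $\lambda\times\mathrm{Leb}$, whose points have a location in $\Omega\times\mathbb R_+$ and a time in $\mathbb R_+$. Suppose that $0<\lambda(U)<\infty$. Taking $C=U\times(0,b)$ and letting $b\to\infty$ shows that almost surely there is a unique earliest point located in $U$, and that its location is uniform in $U$.

Let $A'(S,r)$ be the $\Omega$-coordinate of the earliest point located in $U_{A(S)}$. By (2), it has law $A(S)$. Put $d=d_{\rm TV}(A(S),A(S'))$. The regions $U_{A(S)}$ and $U_{A(S')}$ have intersection of measure $1-d$ and union of measure $1+d$. The two executions agree whenever the earliest point of the union lies in the intersection. Hence
$$\Pr_r[A'(S,r)\ne A'(S',r)]\le1-\frac{1-d}{1+d}=\frac{2d}{1+d}.\tag{5}$$
The right side is concave and increasing in $d$, so its mean over $S,S'$ is at most $2\rho/(1+\rho)$. ∎

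### C.2 Beyond Countable $\mathcal X$

This subsection is not needed for Theorems 1–4. A coupling satisfying (5) exists even without a reference measure. See [AAB+26] for standard Borel spaces; here we use a classical decomposition of the space of measures.

By Zorn's lemma, choose a maximal family $(\mu_i)$ of pairwise singular probability measures on $\Omega$. The parts of $A(S)$ that are absolutely continuous with respect to the $\mu_i$ are pairwise singular, so only countably many are nonzero. By maximality they sum to $A(S)$. Take an independent Poisson process for each $i$, and let $U_{A(S)}$ be the disjoint union of the regions under the densities of these parts. Two samples involve only countably many indices, so the proof of (5) is unchanged.

The resulting map need not be jointly measurable in $(S,r)$. Thus Theorem 2, and with it the implication from privacy to replicability, holds on every domain provided that the probability in Definition 2 is read as $\mathbf E_{S,S'}\Pr_r$. For countably supported $\mathcal D$, this is the joint probability.

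## D TV Indistinguishability and Differential Privacy

### D.1 From One Example to the Whole Sample

**Lemma 3** (DP $\Rightarrow$ Hellinger Indistinguishability). *If $A$ is an $n$-sample $(\varepsilon,\delta)$-DP rule with $\varepsilon\le1$, then for every $\mathcal D$,*
$$\mathbf E_{S,S'\sim\mathcal D^n}\big[d_{\rm H}^2(A(S),A(S'))\big]\le n(\varepsilon^2+2\delta).$$
*In particular, $A$ is $\sqrt{n(\varepsilon^2+2\delta)}$-TV indistinguishable.*

*Proof.* Let $p,q$ be the densities of the posteriors on two neighbors. The function $v\mapsto(\sqrt v-\sqrt q)^2$ is increasing and $1$-Lipschitz on $[q,\infty)$. So, where $p\ge q$,
$$(\sqrt p-\sqrt q)^2\le(e^{\varepsilon/2}-1)^2q+(p-e^\varepsilon q)_+\le\varepsilon^2\min(p,q)+(p-e^\varepsilon q)_+ .$$
By privacy, the last term integrates to at most $\delta$. Adding the symmetric bound where $p<q$ shows that neighbors satisfy $d_{\rm H}^2\le\varepsilon^2+2\delta$.

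Now fix any $S,S'$. For $\sigma\in\{\pm1\}^n$, let $S_\sigma$ take its $i$-th example from $S$ if $\sigma_i=1$ and from $S'$ otherwise. Let $f(\sigma)\in L^2(\mu)$ be the square root of the density of $A(S_\sigma)$, where $\mu=\sum_\sigma A(S_\sigma)$. Expand $f(\sigma)=\sum_{I\subseteq[n]}\hat f(I)\prod_{i\in I}\sigma_i$, and let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped. For uniform $\sigma$, Parseval's identity gives
$$\mathbf E_\sigma\|f(\sigma)-f(-\sigma)\|^2=4\sum_{|I|\text{ odd}}\|\hat f(I)\|^2\le4\sum_I|I|\,\|\hat f(I)\|^2=\sum_{i=1}^n\mathbf E_\sigma\|f(\sigma)-f(\sigma^i)\|^2 .$$
The right side is at most $n(\varepsilon^2+2\delta)$. Average over $S,S'$, noting that $(S_\sigma,S_{-\sigma})$ has the law of $(S,S')$ for each $\sigma$. The last assertion follows from $d_{\rm TV}\le d_{\rm H}$ and Jensen's inequality. ∎

### D.2 The Proof of Theorem 3

**Lemma 4** (Weak DP $\Rightarrow$ Overlap). *Let $A$ be an $n$-sample $(\alpha,\frac12-\gamma)$-accurate $(1,\frac1{2n})$-DP rule, and let $m=\lceil4n^2/\gamma\rceil$. Let $B$ take $m$ examples and run $A$ on a uniformly random ordered tuple of $n$ distinct positions. Then $B$ is $(\alpha,\gamma^2/8)$-overlapping.*

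*Proof.* We begin with the usual subsampling argument (see [BBG18]). Fix an event $E$ and neighbors $S,S'$ that differ at position $i$. Let $b$ and $b'$ be the probabilities of $E$ on these inputs given that $i$ is selected, and let $b_0$ be the common probability given that it is not. Replacing $i$ by a uniform unselected position produces a uniform tuple avoiding $i$. Privacy therefore gives $b\le e\min(b_0,b')+\frac1{2n}$. Since $B(S')(E)\ge\min(b_0,b')$ and $e-1\le2$,
$$B(S)(E)-B(S')(E)=\frac nm(b-b')\le\frac{2n}m\,B(S')(E)+\frac1{2m}.$$
Thus $B$ is $(\frac{2n}m,\frac1{2m})$-DP.

Now let $\mathcal D$ be realizable and $G=\{\mathrm{err}_{\mathcal D}\le\alpha\}$. For independent $S,S'\sim\mathcal D^m$, let $p,p'$ be the densities of $B(S),B(S')$. Lemma 3 bounds $\mathbf E\,d_{\rm H}^2(B(S),B(S'))$ by $4n^2/m+1\le1+\gamma$. Since $B$ has the same accuracy as $A$,
$$2\,\mathbf E\int_G\sqrt{pp'}=\mathbf E\int_G(p+p')-\mathbf E\int_G(\sqrt p-\sqrt{p'})^2\ge(1+2\gamma)-(1+\gamma)=\gamma .$$
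By Cauchy–Schwarz,
$$\Big(\int_G\sqrt{pp'}\Big)^2\le\int_G\min(p,p')\int\max(p,p')\le2\,(B(S)\wedge B(S'))(G).$$
Jensen's inequality gives $\mathbf E[(B(S)\wedge B(S'))(G)]\ge\gamma^2/8$. ∎

*Proof of Proposition 1.* Let $T=\lceil12/(\gamma^2\alpha)\rceil$ and $\varepsilon\in(0,1/2)$. Apply Lemma 1 with $\alpha'=\gamma/2$, $\beta'=\beta/(2T)$ and $\delta=\varepsilon^2$. Then apply Lemma 2 with advantage $\gamma/2$. The result is an $(\alpha,\beta)$-accurate $(\varepsilon,\varepsilon^2)$-DP learner on at most $K\varepsilon^{-1}\ln^2(1/\varepsilon)$ examples, where $K=\mathrm{poly}(n,1/c,1/\gamma,1/\alpha,\log(1/\beta))$ does not depend on $\varepsilon$.

By Lemma 3, this learner is TV indistinguishable with parameter $\sqrt{3K\varepsilon}\,\ln(1/\varepsilon)$ for every $\mathcal D$, realizable or not. The parameter is at most $\rho$ for a choice with $1/\varepsilon=\mathrm{poly}(K/\rho)$. ∎

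*Proof of Theorem 3.* Apply Lemma 4 with error $\frac12-\gamma$, and then Proposition 1. ∎

### D.3 The Proof of Theorem 4

By Claim 1, the given learner is $(\alpha,c)$-overlapping. Apply Lemma 1. ∎

### D.4 The Base of the Logarithm

We justify the exception in Remark 1. Consider thresholds on $\mathbb N$ and the following two-sample rule. With probability $0.28$, output a uniformly random constant. Otherwise, choose one of the two examples $(x,y)$ uniformly, and output the constant $y$ with probability $0.1$ or the threshold $\mathbf 1\{\,\cdot\ge x+1-y\}$ with probability $0.9$. This rule is $(0,0.36)$-DP, and $0.36<1/(4\ln2)$.

Let $q$ be the mass of the rarer label. The threshold has error at most $0.49$ with probability at least $0.49+\min(q,0.49)$. If $q>0.49$, the rule therefore achieves this error with probability at least $0.648\cdot0.98$. If $q\le0.49$, the majority constant achieves it too, and the probability is at least $0.648(0.49+q)+0.072(1-q)+0.14$. Both values exceed $0.51$, so the rule is $(0.49,0.49)$-accurate.

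However, thresholds on $\mathbb N$ are not privately PAC learnable [ALMM19]. By Theorem 4, they cannot satisfy the conclusion of Theorem 3.
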